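\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}
\title{\Large\bf The edge of the partition function zeros below six dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In random matrix theory the density of the mass zeros of the partition
function vanishes like a square root at its edge. We prove that this law fails
in every dimension $d\le5$ for one flavour of lattice fermions with
independent, centred hopping amplitudes whose variances are translation
invariant and of finite range. The class contains four-dimensional $U(1)$ gauge
theory with staggered fermions at infinite coupling, and its outer edge is the
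Yang--Lee edge of the monomer--dimer gas. Precisely, the fraction of zeros
within a distance $t$ of the outer edge is not $O(t^{3/2})$. Hence, if the
density follows a pure power law, its exponent is strictly less than $1/2$, as
predicted by Fisher. No small parameter is needed, and nothing is assumed about
correlation functions. We do not prove that a pure power law holds.
\end{abstract}

\section{Introduction}

The singularities of a gauge theory in the quark mass can be studied through
the eigenvalues of the Dirac operator \cite{BC} or through the zeros of the
partition function \cite{YL}. In random matrix theory the two sets are nearly
the same. Jackson, Lang, Oswald and Splittorff \cite{JLOS} showed that the
one-flavour zeros interlace with the most probable eigenvalues. They suggested
that such a correspondence, if it were general, would force the exponents of
the Yang--Lee edge to agree with those of the gap in the Dirac spectrum. At a
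soft edge of a Gaussian ensemble both densities vanish with the exponent
$\sigma=1/2$. It is natural to ask whether the zeros keep this behaviour in a
theory which lives in four dimensions.

The renormalization group says that they do not. Fisher \cite{F} described the
edge by a field theory with an imaginary cubic coupling, whose upper critical
dimension is six. The monomer--dimer gas at negative activity is a standard
representative of this universality class, since it governs the edge of the
Ising model in the limit of high temperature \cite{KF}. Series expansions for
this gas give $\sigma\approx0.077$, $0.26$ and $0.40$ for $d=3,4,5$ \cite{BP}
(see also \cite{KPS}), and conformal invariance gives $\sigma=-1/6$ for $d=2$
\cite{C}. Rigorous work on related models includes dimensional reduction for
branched polymers \cite{BI} and mean-field behaviour for lattice trees in high
dimensions \cite{HS,DMPS}. Below the critical dimension the usual rigorous tool
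is a hyperscaling inequality \cite{BG,N,TH}. Such an inequality contains a
second exponent, which describes spatial correlations. It shows only that the
two exponents cannot both be classical. We know of no earlier proof, for any
model of finite range, that the density of zeros itself departs from the
square-root law in four or five dimensions.

Here we give such a proof for the outer edge of the zeros of one flavour, with
independent hopping amplitudes of finite range and $d\le5$. The proof is by
contradiction. The susceptibility is a sum over self-repelling paths. If the
edge were a square root, the reality of the zeros would force paths of $n$
steps to spread their endpoints over a volume of order at least $n^3$. We show
that the same assumption makes the paths diffusive, so that this volume is at
most $n^{d/2+o(1)}$. Both can hold only if $d\ge6$.

The first half is a Buckingham--Gunton inequality, obtained from the zeros in
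the spirit of Newman \cite{N}. The second half is the main work. It rests on
the observation that the repulsion between two points of a path is bounded
below by the weight of all other ways of joining them. We combine this with a
counting argument of the kind used by Kesten for self-avoiding walks \cite{K}:
a modification which is cheap, and whose position can be recognized, would
produce too many paths.

Section \ref{s:model} defines the ensembles, states the theorem and collects
the exact expansions. In section \ref{s:sqrt} we assume a square-root edge and
derive the volume bound. Section \ref{s:stat} shows that there is then a unique
stationary infinite path, and section \ref{s:comp} that finite paths resemble
it on all large scales. In section \ref{s:diff} we deduce diffusion and finish
the proof. Section \ref{s:conc} discusses what remains open.

\section{Zeros of the partition function on a lattice}
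\label{s:model}

\subsection{Lattice ensembles}

Let $\Gamma=\Z^d\times F$, where $F$ is a finite abelian group, and let
$J\ge0$ be a function on $\Gamma$ with finite support $S$ and
\begin{equation}\label{J}
J(-s)=J(s),\qquad J(0)=0,\qquad \sum_sJ(s)=1 .
\end{equation}
For finite $\Lambda\subset\Gamma$ let $H$ be a Hermitian matrix indexed by
$\Lambda$. Its entries are centred, independent up to the symmetry, and have
$\langle|H_{uv}|^2\rangle=J(u-v)$. The Dirac operator is $iH$. Up to a phase,
the partition function $\langle\det(m+iH)\rangle$ is the value at $\lambda=im$ of
\begin{equation}\label{Z}
Z_\Lambda(\lambda)=\langle\det(\lambda-H)\rangle
=\sum_{M}\lambda^{|\Lambda|-2|M|}\prod_{\{u,v\}\in M}\bigl(-J(u-v)\bigr).
\end{equation}
The sum runs over the matchings of $\Lambda$, because cycles of length greater
than two in the expansion of the determinant average to zero.

Nearest-neighbour phases give $U(1)$ gauge theory with staggered fermions at
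infinite coupling \cite{RW}. The factor $F$ can represent a finite Euclidean
time direction or a set of orbitals. Band matrices of any fixed width are also
included.

The zeros of $Z_\Lambda$ are real and symmetric about the origin \cite{HL}.
Along the boxes $[-L,L]^d\times F$ their normalized counting measure converges
to a probability measure $\rho$ of compact support \cite{G,ACH}. We write
\begin{equation}
\lambda_c=\max\operatorname{supp}\rho,\qquad
\cN(t)=\rho([\lambda_c-t,\lambda_c]).
\end{equation}
A square-root edge corresponds to $\cN(t)$ of order $t^{3/2}$.

\medskip\noindent{\bf Theorem.} {\it Let $1\le d\le5$. For every finite
abelian group $F$ and every finitely supported $J\ge0$ satisfying \eqref{J},}
\begin{equation}\label{main}
\limsup_{t\downarrow0}\;t^{-3/2}\,\cN(t)=\infty .
\end{equation}
{\it In particular, if $\cN(t)$ lies between two positive multiples of
$t^{1+\sigma}$ for small $t$, then $\sigma<1/2$.}
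\medskip

The eigenvalues behave differently. In the $U(1)$ theory on $\Z^d$ we have
$\|H\|\le E=\sqrt{2d}$. The spectrum reaches $E$, since there are arbitrarily
large regions where all phases are close to one. Bounding each phase by its
modulus, we see that the $2k$-th moment of the eigenvalue density is at most
$E^{2k}$ times the return probability of simple random walk, which is
$O(k^{-d/2})$. Taking $k\approx1/t$, the fraction of eigenvalues in $[E-t,E]$
is $O(t^{d/2})$. For $d=3,4,5$ the eigenvalues of this theory therefore obey
the bound which the zeros violate.

\subsection{Clusters and paths}

The identities of this subsection are classical \cite{HL,G,SS}, and we recall
their derivation. Give each site its own variable $\lambda_u$ in \eqref{Z} and
put $g_\Lambda(u)=\partial_u\log Z_\Lambda=Z_{\Lambda\setminus u}/Z_\Lambda$.
Sorting matchings by the partner of $u$ gives
\begin{equation}\label{rec}
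g_\Lambda(u)=\Bigl(\lambda_u-\sum_{v\in\Lambda\setminus u}
J(u-v)\,g_{\Lambda\setminus u}(v)\Bigr)^{-1}.
\end{equation}
By induction, $Z_\Lambda\ne0$ when all $\lambda_u$ lie in the upper half plane.
Also by induction, $g_\Lambda(u)$ is a power series in the $1/\lambda_v$ whose
coefficients are non-negative and increase with $\Lambda$. Each coefficient
depends only on a bounded neighbourhood of $u$. For equal variables
$\lambda>\lambda_c$ the series thus increases to
\begin{equation}
g(\lambda)=\int\frac{d\rho(E)}{\lambda-E},\qquad\mbox{and we set}\quad
\chi(\lambda)=-g'(\lambda).
\end{equation}
The sum of the $2k$-th powers of the zeros of $Z_\Lambda$ is at most
$|\Lambda|\lambda_c^{2k}$, so no zero exceeds $\lambda_c$.

Integrating the series for $g_\Lambda$ gives
\begin{equation}\label{cluster}
-\log Z_\Lambda=-\sum_u\log\lambda_u
+\sum_{\gamma\ne0}c(\gamma)\prod_u\lambda_u^{-\gamma_u},\qquad c(\gamma)\ge0 .
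\end{equation}
The multi-indices $\gamma$ are supported in $\Lambda$ and will be called
clusters. Sending $\lambda_v\to\infty$ shows that $c(\gamma)$ does not depend
on $\Lambda$. The series converges when all variables exceed the largest zero
of $Z_\Lambda$.

Let all variables equal such a $\lambda$, and give $\gamma$ the weight
$c(\gamma)\lambda^{-\sum\gamma_u}$. Let $\nu[A]$ be the total weight of the
clusters whose support meets $A$, and $\nu[A,B]$ the weight of those which meet
both $A$ and $B$. Then
\begin{equation}\label{w}
w(A)\equiv Z_{\Lambda\setminus A}/Z_\Lambda=\lambda^{-|A|}e^{\nu[A]} .
\end{equation}
For disjoint sets, inclusion and exclusion give
\begin{align}
w(A\cup B)&=w(A)\,w(B)\,e^{-\nu[A,B]},\label{two}\\
w(A\cup B\cup C)\,w(B)&\ge w(A\cup B)\,w(B\cup C)\,e^{-\nu[A,C]} .\label{three}
\end{align}

The matrix $K_\Lambda(u,v)=-\partial_u\partial_v\log Z_\Lambda$ is positive
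semidefinite, since every term in \eqref{cluster} is convex. Differentiating
\eqref{rec} and iterating, we find
\begin{equation}\label{paths}
K_\Lambda(u,v)=\sum_{\omega:\,u\to v}J(\omega)\,w(\omega)^2 .
\end{equation}
Here $\omega$ is a self-avoiding path in $\Lambda$, $J(\omega)$ is the product
of $J$ over its steps, and $w(\omega)$ refers to its set of sites. For
$u\ne v$ we also have $K_\Lambda(u,v)=g_\Lambda(u)g_\Lambda(v)(1-e^{-\nu[u,v]})$.
This identity and the second derivative of \eqref{cluster} give
\begin{equation}\label{nuK}
\frac{K_\Lambda(u,v)}{g_\Lambda(u)\,g_\Lambda(v)}\le\nu[u,v]\le
\lambda^2K_\Lambda(u,v).
\end{equation}
The quantities $g_\Lambda$, $\nu$, $w$ and $K_\Lambda$ increase with $\Lambda$.
All these relations therefore hold in $\Gamma$, and in $\Gamma$ with a finite
set removed, for $\lambda>\lambda_c$. They hold at $\lambda_c$ as well if
$g(\lambda_c)<\infty$. In $\Gamma$ we write $K(u,v)=K(v-u)$, so that
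$\sum_xK(x)=\chi$.

Finally we show that
\begin{equation}\label{div}
\chi(\lambda_c)=\infty .
\end{equation}
For finite $\Lambda$ let $\chi_*=\max_u\sum_vK_\Lambda(u,v)$. If $\omega$ has
$k$ sites, $w(\omega)$ is a product of $k$ factors
$g_{\Lambda'}\ge1/\lambda$ with $\Lambda'\subset\Lambda$. Hence
$-\partial_\lambda\log w(\omega)\le k\lambda\chi_*$. We insert this in
\eqref{paths}, cut $\omega$ after one of its $k$ sites, and use \eqref{two}.
The result is $-\chi_*'\le2\lambda\chi_*^2(1+\chi_*)$ almost everywhere. If
$\chi(\lambda_c)$ were finite, $\chi_*$ would stay bounded on an interval below
$\lambda_c$ which does not depend on $\Lambda$. But $\chi_*$ diverges at the
largest zero of $Z_\Lambda$, and along boxes this zero tends to $\lambda_c$.

\section{Consequences of a square-root edge}
\label{s:sqrt}

From here to the end of section \ref{s:diff} the dimension is arbitrary, and we
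assume that \eqref{main} is false. We shall conclude that $d\ge6$. The
assumption means that $\cN(t)\le Ct^{3/2}$ for all $t>0$. Integration by parts
gives
\begin{equation}\label{hyp}
g(\lambda_c)<\infty,\qquad \chi(\lambda_c+t)\le Ct^{-1/2},\qquad
g(\lambda_c)-g(\lambda_c+t)\le Ct^{1/2}.
\end{equation}
Unless otherwise indicated, everything is now evaluated in $\Gamma$ at
$\lambda_c$. Positive constants $c,C$ may change from line to line. They never
depend on lengths of paths or on numbers of blocks.

\subsection{The total weight of the paths}

A word $P=s_1\ldots s_n$ with letters in $S$ has length $|P|=n$, sites
$x_i=s_1+\dots+s_i$ for $1\le i\le n$, and displacement $X(P)=x_n$. Its weight is
\begin{equation}
W(P)=J(s_1)\cdots J(s_n)\;w(\{x_1,\dots,x_n\})^2
\end{equation}
if these sites are distinct, and zero otherwise. The empty word has weight one,
and $W(\cE)$ denotes the total weight of a set of words. The weight is
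unchanged when every $s_i$ is replaced by $-s_i$.

If two pieces $A,B$ of a word occupy disjoint sets of sites, we call
$I(A,B)=2\nu[A,B]$ their repulsion. By \eqref{two}, concatenation gives
$W(AB)=W(A)W(B)e^{-I(A,B)}$ in this case. In all cases
\begin{equation}\label{sub}
W(AB)\le W(A)\,W(B).
\end{equation}
Define
\begin{equation}
G_n(x)=\sum_{|P|=n,\;X(P)=x}W(P),\qquad G=\sum_{n\ge0}G_n,\qquad
a_n=\sum_xG_n(x).
\end{equation}
These functions are even. By \eqref{paths} and \eqref{two},
$\sum_{n\ge1}G_n=J*K$ and $K\le g^2G$. With \eqref{nuK} this gives
\begin{equation}\label{IG}
I(A,B)\le C\sum_{u\in A}\sum_{v\in B}G(v-u).
\end{equation}

The sequence $a_n$ is submultiplicative, and its sum diverges by \eqref{div}.
Hence $a_n\ge1$. For an upper bound, we compare the cluster weights at
$\lambda_c$ and at $\lambda>\lambda_c$. A union bound over the sites of $A$ in
\eqref{w} gives
\[
w_\lambda(A)\ge w(A)\,\bigl(g(\lambda)/g(\lambda_c)\bigr)^{|A|}.
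\]
With $\lambda=\lambda_c+n^{-2}$ and \eqref{hyp} it follows that
$\sum_{k\le n}a_k\le Cn$. Averaging $2\sqrt{a_n}\le a_k+a_{n-k}$ over $k$, we
obtain a constant $a$ such that
\begin{equation}\label{an}
1\le a_n\le a\qquad\mbox{for all }n .
\end{equation}
We shall often use \eqref{sub} and \eqref{an} as follows. If a fixed number of
letters is deleted from one end of every word in a set of words of equal
length, the resulting set has at least $1/a$ times the original weight.

\subsection{A bound from the reality of the zeros}

Let $B\subset\Lambda$ be finite. Put $\lambda_u=\lambda_c+t$ on $B$ and
$\lambda_u=\lambda_c$ elsewhere. Then $Z_\Lambda$ is a real polynomial in $t$
which is positive for $t\ge0$. By the half-plane property and Hurwitz's theorem
its zeros are real. Call them $-r_j$, with $r_j>0$. The logarithmic derivative
of the polynomial is $\sum_{u\in B}g_\Lambda(u)$. Comparing the positive series
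term by term, we get
\[
\sum_j\Bigl(\frac1{r_j}-\frac1{r_j+t}\Bigr)
\le|B|\,\bigl(g(\lambda_c)-g(\lambda_c+t)\bigr)\le C|B|\,t^{1/2}.
\]
Choose $t$ with $C|B|t^{3/2}=1/3$. Then $\sum_jt^2/(r_j(r_j+t))\le1/3$. This
forces $r_j>t$ for all $j$, and therefore $\sum_jr_j^{-2}\le t^{-2}$. The left
side equals $\sum_{u,v\in B}K_\Lambda(u,v)$. Letting $\Lambda$ increase,
\begin{equation}\label{BG}
\sum_{u,v\in B}K(u-v)\le C|B|^{4/3}.
\end{equation}

Since $K$ is positive semidefinite, $\|f\|_K=(f,Kf)^{1/2}$ is a seminorm. For
finitely supported $f\ge0$ with $\|f\|_1\le a$, decomposition into level sets
gives
\begin{equation}\label{semi}
\|f\|_K\le C\int_0^{\|f\|_\infty}(a/y)^{2/3}\,dy\le C\|f\|_\infty^{1/3}.
\end{equation}
Let $f_n=n^{-1}\sum_{n\le k<2n}G_k$. For $k\ge4n$ and $n\le i,j<2n$ we have
$G_k\le G_i*G_{k-i-j}*G_j$. Summing over $k$ and averaging over $i,j$ gives
$4nf_{4n}\le f_n*K*J*f_n$. By the Cauchy--Schwarz inequality and \eqref{semi},
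the numbers $v_n=n^3\|f_n\|_\infty$ satisfy $v_{4n}\le Cv_n^{2/3}$. They are
therefore bounded along the powers of two. This is the volume bound
\begin{equation}\label{sup}
\sup_x\sum_{n\le k<2n}G_k(x)\le Cn^{-2},\qquad n=1,2,4,\dots
\end{equation}

For such $n$ let $\Pi_n$ be the sum of $G_k*G_l$ over $n\le\max(k,l)<2n$. Then
$G*G=\delta_0+\sum_n\Pi_n$, and \eqref{an} and \eqref{sup} give
\begin{equation}\label{Pi}
\|\Pi_n\|_\infty\le C/n,\qquad\|\Pi_n\|_1\le Cn^2,\qquad
\|\Pi_n\|_2\le Cn^{1/2}.
\end{equation}
In particular $G*G$ is bounded.

\section{The stationary path}
\label{s:stat}

Let $\cM$ be the set of shift-invariant probability measures $\mu$ on $S^\Z$
such that, for some constant $C$,
\begin{equation}\label{M}
\mu(P)\le C\,W(P)\qquad\mbox{for all words }P .
\end{equation}
Here $\mu(P)$ is the probability of reading $P$ at a given position. The set
$\cM$ is not empty. Indeed, draw a word of length $n$ with probability
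$W/a_n$, centre it at a uniformly chosen letter, and take a subsequential
limit. The limit satisfies \eqref{M} with $C=a^2$. Every $\mu\in\cM$ describes
a self-avoiding path $(x_i)_{i\in\Z}$ with $x_0=0$. Constants may now depend on
$\mu$.

\subsection{Decay of the repulsion}

Fix $\mu\in\cM$. Let $\phi_k$ be the law of $x_k$, and let
$\Phi_j=\sum_{2^j\le k<2^{j+1}}\phi_k$. The volume bound shows that
$2^j\|\Phi_j\|_2^2$ is bounded. We now show that it is summable.

Let $A_0$ and $B_0$ be the $N$ letters before and after the origin. By
\eqref{M} and Jensen's inequality,
\begin{equation}\label{EI}
\E_\mu I(A_0,B_0)\le\E_\mu\log\frac{C\,W(A_0)W(B_0)}{\mu(A_0B_0)}\le\log(Ca^2).
\end{equation}
For a lower bound we sort the clusters by the first and last sites of $A_0B_0$
which they meet. For $-N<i\le0<l\le N$ put
\[
\Omega_{il}=\{x_{i-N+1},\dots,x_{i-1}\}\cup\{x_{l+1},\dots,x_{l+N-1}\}.
\]
The clusters which meet $x_i$ and $x_l$ and avoid $\Omega_{il}$ form disjoint
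families for different $(i,l)$. Applying \eqref{nuK} in
$\Gamma\setminus\Omega_{il}$, we find
\begin{equation}\label{firstlast}
I(A_0,B_0)\ge2g^{-2}\sum_{i,l}K_{\Gamma\setminus\Omega_{il}}(x_i,x_l).
\end{equation}

Write the letters with indices $i-N+1,\dots,l+N-1$ as $APB$, where
$|A|=|B|=N$. Then $x_i$ is the last site of $A$ and $x_l$ is the first site of
$B$. Let $U(A,B)$ be the weight of $A$ without its last letter, times the
weight of $B$ without its first letter. We have $\sum_{A,B}U(A,B)\le|S|^2a^2$.
Every word $P'$ with $X(P')=X(P)$ and $W(AP'B)>0$ defines a path from $x_i$ to
$x_l$ which avoids $\Omega_{il}$. By \eqref{paths}, \eqref{two} and \eqref{M},
\begin{equation}\label{resample}
K_{\Gamma\setminus\Omega_{il}}(x_i,x_l)\ge
\sum_{X(P')=X(P)}\frac{W(AP'B)}{U(A,B)}\ge
c\sum_{X(P')=X(P)}\frac{\mu(AP'B)}{U(A,B)} .
\end{equation}

Let $\pi_j(A,B,x)$ be the sum of $\mu(APB)$ over the words $P$ with
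$2^j\le|P|<2^{j+1}$ and $X(P)=x$. Its sum over $A,B$ is $\Phi_j(x)$. For each
$k<N$ there are $k+1$ pairs $(i,l)$ with $|P|=k$. Taking expectations in
\eqref{firstlast} and using the Cauchy--Schwarz inequality in $(A,B)$, we get
\[
\E_\mu I(A_0,B_0)\ge c\sum_{2^{j+1}\le N}2^j\sum_{A,B,x}
\frac{\pi_j(A,B,x)^2}{U(A,B)}\ge c\sum_{2^{j+1}\le N}2^j\|\Phi_j\|_2^2 .
\]
Terms with $U=0$ have $\pi_j=0$ and are omitted. Since \eqref{EI} is uniform in
$N$, the series $\sum_j2^j\|\Phi_j\|_2^2$ converges.

We now estimate $(\Phi_j*\Pi_n)(0)$ by \eqref{Pi}. For any $R\ge1$ we use the
$\ell^2$ bound when $n\le R2^j$ and the supremum bound otherwise. This gives
\[
(\Phi_j*G*G)(0)\le C\bigl(R\,2^j\|\Phi_j\|_2^2\bigr)^{1/2}+C/R .
\]
Since $R$ is arbitrary, the left side tends to zero as $j\to\infty$. Hence
there is a function $\epsilon(b)$, tending to zero as $b\to\infty$, with
\begin{equation}\label{eps}
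\sum_{k=b}^{b+n}(\phi_k*G*G)(0)\le\epsilon(b)\log(2+n/b)
\qquad(b\ge1,\ n\ge0).
\end{equation}
In particular the sum over $0\le k\le n$ is $o(\log n)$. In view of \eqref{IG},
the stationary path and an independent path of weight $W$ repel each other less
and less on each successive scale.

\subsection{Uniqueness and mixing}

We next show that $\cM$ has exactly one element and that it is ergodic. If not,
there are a word $Q$, a number $\theta$ and measures $\mu_1,\mu_2\in\cM$ with
the following property. The asymptotic frequency of $Q$ is almost surely larger
than $\theta$ under $\mu_1$ and almost surely smaller than $\theta$ under
$\mu_2$. Here we have used the ergodic theorem, and the fact that conditioning
on an invariant event preserves $\cM$.

Draw independently a past $(x_i)_{i\le0}$ from $\mu_1$ and a future
$(y_l)_{l\ge0}$ from $\mu_2$, with $x_0=y_0=0$. The expected number of
coincidences $x_i=y_l$ is at most $C(G*G)(0)<\infty$. At the coincidence with
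the smallest $i$, the past up to $x_i$ is disjoint from the future strictly
after $y_l$. Some fixed pair $(i,l)$ plays this role with positive probability.
By stationarity, $\{x_i\}_{i\le0}$ and $\{y_l\}_{l\ge1}$ are disjoint with a
probability $2q>0$.

Choose $l_0$ so large that, with probability at least $q$, the two paths are
disjoint and the following holds for all $l\ge l_0$. The last $l$ letters of
the past contain more than $\theta l$ copies of $Q$, and the first $l$ letters
of the future contain fewer than $\theta l$. On this event, join the last $i$
letters $A$ of the past to the first $n-i$ letters $B$ of the future. Let
$\cH_i$ be the set of words so obtained.

For these words $W(AB)\ge c\,\mu_1(A)\mu_2(B)e^{-I(A,B)}$. By \eqref{IG} and
\eqref{eps}, the mean repulsion on the event is $o(\log n)$, uniformly in
$i\le n$. Jensen's inequality gives $W(\cH_i)\ge n^{-o(1)}$. On the other hand,
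$\cH_i$ and $\cH_{i'}$ are disjoint when $i'-i\ge l_0$, because they impose
opposite conditions on the letters $i+1,\dots,i'$. Thus
$n^{1-o(1)}\le l_0a$, which is false for large $n$.

From now on $\mu$ is the unique element of $\cM$. It is invariant under
$s\mapsto-s$, so the $\Z^d$ component of the path has zero drift.

We also need a mixing property. For a stationary sequence, let $\beta(n)$ be
the total variation distance between the joint law of $(s_i)_{i\le0}$ and
$(s_i)_{i\ge n}$ and the product of their laws. We use the following theorem of
Berbee \cite{Be}; see also \cite[section 4]{Br}.
\begin{quote}
If the sequence is ergodic and $\beta(n)<1$ for some $n$, there is an integer
$p\ge1$ such that the events invariant under the $p$-fold shift are generated
by $p$ atoms of probability $1/p$. The shift permutes these atoms cyclically.
Conditionally on each atom, the sequence of consecutive groups of $p$ letters
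is stationary, and its $\beta$-coefficients tend to zero.
\end{quote}
By \eqref{M}, \eqref{sub} and Jensen's inequality, the mutual information of
$A_0$ and $B_0$ is at most
\[
\log C+\E_\mu\log\frac{W(A_0)}{\mu(A_0)}+\E_\mu\log\frac{W(B_0)}{\mu(B_0)}
\le\log(Ca^2),
\]
uniformly in $N$. The joint law of past and future is therefore absolutely
continuous with respect to the product, and $\beta(1)<1$. So the theorem
applies to $\mu$. We call the $p$ conditional measures its components. Each is
at most $p\mu$, and each is ergodic under every shift by a non-zero multiple of
$p$.

\section{Comparison of finite paths with the stationary path}
\label{s:comp}

Mixing alone does not give diffusion. There could be families of long words,
with weight $W$ of order one, which are rare under $\mu$ and move fast enough
to dominate its displacement. In this section we exclude such families.

A $b$-block is a string of $b$ consecutive letters. We call a word $P$
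\emph{good} if
\begin{equation}\label{good}
\mu(P)>W(P)/(2ap).
\end{equation}
By \eqref{an}, any given block is good with probability at least $1/2$ under
each component of $\mu$.

\subsection{Gluing}

Let $\cE$ be a set of words of equal length, each beginning with a good
$b$-block. Let $\cA$ be a set of words of length $n$, with complement $\cA^c$.
We show that the concatenations satisfy
\begin{equation}\label{glue}
W(\cA\cE)\ge c\,x\,e^{-\Psi/x}\ge c\,(x-\Psi),\qquad
\Psi=C\epsilon(b)\log(2+n/b),
\end{equation}
whenever $0<x\le W(\cE)-C\mu(\cA^c)-C/b$.

Write $P\in\cE$ as $P_1P'$ with $|P_1|=b$. On pairs $(A,P)$ with $|A|=n$
consider the measure
\begin{equation}\label{tau}
\tau(A,P)=\frac{\mu(AP_1)}{\mu(P_1)}\,W(P)\le2ap\,\mu(AP_1)\,W(P').
\end{equation}
Its total mass is $W(\cE)$. The upper bound in \eqref{tau} has three
consequences.
\begin{itemize}
\item The pairs with $A\notin\cA$ have mass at most $C\mu(\cA^c)$.
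\item The pairs in which $A$ and $P'$ share a site have mass at most
$C\sum_{k\ge b}(\phi_k*G)(0)$. This is at most $C/b$, by $\phi_k\le CG_k$ and
\eqref{Pi}.
\item On the remaining pairs the integral of $I(A,P')$ is at most $\Psi$, by
\eqref{IG} and \eqref{eps}.
\end{itemize}
For the remaining pairs, \eqref{three}, \eqref{M} and \eqref{good} give
\[
W(AP)\ge\frac{W(AP_1)\,W(P)}{W(P_1)}\,e^{-I(A,P')}\ge
c\,\tau(A,P)\,e^{-I(A,P')} .
\]
Jensen's inequality now yields \eqref{glue}, since $xe^{-\Psi/x}$ increases
with $x$. The same proof bounds $W(\cE\cA)$ when the words of $\cE$ end with a
good $b$-block.

\subsection{Good blocks on all scales}

In this subsection block lengths are multiples of $p$, and words are cut into
consecutive blocks. A word made of $M$ $b$-blocks is \emph{poor} if fewer than
$M/32$ of them are good. We say that $(b,M)$ is \emph{admissible} if the poor
words have total weight at most $\eta=(4a)^{-2}$. Our aim is to find one value
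of $M$ which is admissible for a geometric sequence of $b$. We need three
preliminary facts.

First, let $(b,M)$ be admissible and consider words of $rM$ blocks, divided
into $r$ groups of $M$. If fewer than $rM/64$ blocks are good, at least half of
the groups are poor. By \eqref{sub},
\begin{equation}\label{boost}
W(\mbox{fewer than $rM/64$ of the $rM$ blocks are good})
\le2^r(\eta a)^{r/2}\le2^{-r}.
\end{equation}

Second, every $b$ is admissible with some $M$. Otherwise, normalize $W$ on the
poor words, centre at a uniformly chosen block boundary, and let $M\to\infty$
along a subsequence. The limit $\mu'$ is invariant under the shift by $b$ and
satisfies \eqref{M} at every position. It makes the first block good with
probability at most $1/32$. The average of its $b$ shifts lies in $\cM$, so
$\mu'\le b\mu$. Then $\mu'$ is a mixture of the components of $\mu$, and the
probability is at least $1/2$, a contradiction.

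Third, for every $\delta>0$ there is $M_1\ge9$ such that, for all large $b$,
the following event has $\mu$-probability at least $1-\delta$:
\begin{equation}\label{lln}
\mbox{for every $l\ge M_1$, at least $l/4$ of the $l$ blocks before the origin
are good.}
\end{equation}
To see this, collect the blocks into groups of $k$, and call a group deficient
if fewer than $2k/5$ of its blocks are good. In each component, non-adjacent
blocks become independent as $b\to\infty$. By Chebyshev's inequality we can fix
$k$ so that a group is deficient with probability at most $\delta/10$ for all
large $b$. By the maximal ergodic inequality, with probability at least
$1-\delta$, every run of groups ending at the origin has a deficient fraction
of at most $1/10$. This gives \eqref{lln} with $M_1=10k$.

We now prove that there are constants $r,b_0,M_0$, with $M_0\ge16$ even, such
that
\begin{equation}\label{step}
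\begin{array}{c}
\mbox{if $b\ge b_0$ and $(b,M)$ is admissible,}\\
\mbox{then $(rMb,M')$ is admissible for every even $M'\ge\max(M_0,\sqrt M)$.}
\end{array}
\end{equation}
Fix $r$ with $a2^{-r}\le\eta/(4a^3)$. Put $b'=rMb$ and $M'=2h$, and suppose
that $(b',M')$ is not admissible.

In a poor word of $2h$ $b'$-blocks, call an index $j\le h$ \emph{low} if, for
every $l\le h$, at most $l/8$ of the blocks $j,\dots,j+l-1$ are good. Working
from left to right, we can cover the other indices $j\le h$ by disjoint
intervals in which the good fraction exceeds $1/8$. Their total length is less
than $8\cdot2h/32=h/2$. So at least half of the indices are low. We average
over $j$ and cut off both ends. The words of $h$ blocks whose first index is
low then have weight at least $\eta/(2a^2)$.

Fix $0\le i<h$ and keep only the first $h-i$ blocks of these words. The weight
is still at least $\eta/(2a^3)$. By \eqref{boost} and the choice of $r$, a
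weight of at least $\eta/(4a^3)$ is carried by words whose first $b'$-block
contains at least $rM/64$ good $b$-blocks. We average over the position of such
a block and delete the letters before it. This gives an offset $0\le e<b'$ and
a set $\cE_i$ of words of length $(h-i)b'-e$, each beginning with a good
$b$-block, with
\[
W(\cE_i)\ge\frac{\eta}{256\,a^4}\equiv2x_0 .
\]

Let $\cA_i$ consist of the words of length $ib'+e$ in which, for all
$M_1\le l\le i$, at least $l/4$ of the $b'$-blocks $i-l+1,\dots,i$ are good. We
choose $\delta$ in \eqref{lln} small compared with $x_0$, which fixes $M_1$.
For $b_0$ large enough, \eqref{glue} then applies with $x=x_0$. Since
$\epsilon(b)\to0$, we can take $b_0$ so large that
\begin{equation}\label{Hi}
W(\cA_i\cE_i)\ge c\,(rMM')^{-1/4}.
\end{equation}
None of these choices depends on $M$, $M'$ or $i$.

Every word in $\cA_i\cE_i$ has length $hb'$. Among its $b'$-blocks
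$i+1,\dots,i+l$ at most $1+l/8$ are good, because only the first of them has
been altered. If the word also lies in $\cA_{i'}\cE_{i'}$ with
$l=i'-i\ge M_1$, at least $l/4$ of the same blocks are good. This is impossible
for $l\ge9$. Each word therefore lies in at most $M_1$ of the sets, and summing
\eqref{Hi} gives
\[
c\,h\,(rMM')^{-1/4}\le aM_1 .
\]
If $M\le M'^2$, this bounds $M'$ by a constant. Taking $M_0$ larger than that
constant proves \eqref{step}.

We start from any admissible pair with $b\ge b_0$. Finitely many applications
of \eqref{step} bring $M$ to $M_0$, and further applications keep it there.
Hence, for some $b_1$,
\begin{equation}\label{scales}
\bigl(b_1(rM_0)^k,\;M_0\bigr)\quad\mbox{is admissible for every }k\ge0 .
\end{equation}

\subsection{Events in the interior of a path}

We can now show that events which are rare under $\mu$ have small weight. Fix
$\delta\in(0,1)$. Let $\cE$ be a set of words of length $n$ which begin and end
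with good $b$-blocks, and suppose that $\mu(\cE)\le\delta$. Put
$k=\lceil\delta^{-1/2}\rceil$. Among the words made of $k$ $n$-blocks, let
$\cH_i$ contain those whose $i$-th block is the only one in $\cE$.

The $k$ sets $\cH_i$ are disjoint. Each is obtained from $\cE$ by gluing first
on the left and then on the right. On either side the excluded words have
$\mu$-probability at most $k\delta$. Two applications of \eqref{glue} give
\[
W(\cH_i)\ge c\,W(\cE)-Ck\delta-o(1),
\]
uniformly in $\cE$, as $b\to\infty$ with $n/b$ bounded. The sum over $i$ is at
most $a$. For large $b$ we conclude that
\begin{equation}\label{ends}
W(\cE)\le C\sqrt\delta ,
\end{equation}
where $C$ depends neither on $\delta$ nor on the bound for $n/b$.

It remains to remove the condition on the ends. Fix $\delta$ and an integer
$h\ge3$. Let $\cE$ be a set of words of a common length between $3n$ and $hn$.
We call it \emph{interior} if membership does not depend on the first $n$ and
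the last $n$ letters. Choose $r'$ with $2a2^{-r'}\le\sqrt\delta$. Let $b$ be
the largest length in \eqref{scales} with $r'M_0b\le n$. Then $b\to\infty$ with
$n$, and $n/b$ stays bounded.

By \eqref{boost}, outside a set of weight $\sqrt\delta$, a fraction of at least
$1/64$ of the first $r'M_0$ $b$-blocks is good, and the same holds for the last
$r'M_0$. We average over the positions of one good block at each end and delete
the letters outside them. This costs a factor of at most $(64a)^2$. If $\cE$ is
interior and $\mu(\cE)\le\delta$, the resulting set also has probability at
most $\delta$, and \eqref{ends} applies to it.

The result is a constant $C_1$, independent of $h$ and $\delta$, such that for
all $n\ge n_0(h,\delta)$ and all interior sets
\begin{equation}\label{compare}
\mu(\cE)\le\delta\quad\Longrightarrow\quad W(\cE)\le C_1\sqrt\delta .
\end{equation}

\section{The diffusive limit}
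\label{s:diff}

In this section displacements refer to the $\Z^d$ component. Let $D(P)$ be the
largest distance of a site of $P$ from the origin, and put
\[
V(n)=1+\max_{k\le n}\sum_{|P|=k}W(P)\,D(P)^4 .
\]
We show that there is a constant $C_2$ such that, for every integer $h\ge3$,
\begin{equation}\label{V}
V(hn)\le C_2\,h^2\,V(n)
\end{equation}
for all multiples $n$ of $p$ beyond a threshold which depends on $h$.

Put $R=V(n)^{1/4}$ and $T=R\sqrt h$. Fix a length of at most $hn$ and cut the
words of this length into $n$-blocks, of which the last may be shorter. Let
$X_i$ and $D_i$ be the values of $X$ and $D$ on the $i$-th block. Define
\[
Y=\sum_iD_i\,{\bf 1}(D_i>T),\qquad \xi_i=X_i\,{\bf 1}(D_i\le T).
\]
Let $\Xi$ be the largest norm of a partial sum $\xi_2+\dots+\xi_j$, where the
last two blocks are left out. If no block remains, put $\Xi=0$. Then
\begin{equation}\label{D}
D\le Y+\Xi+3T .
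\end{equation}

We first treat the large blocks. For $1\le k\le4$, the $W$-sum of
$D^k{\bf 1}(D>T)$ over a single block is at most $R^4T^{k-4}=T^k/h^2$. By
\eqref{sub}, a term of $Y^4$ with $q$ distinct indices therefore has $W$-sum at
most $a^5T^4h^{-2q}$. There are at most $Ch^q$ such terms. Hence
\begin{equation}\label{Y}
\sum_PW(P)\,Y^4\le CT^4 .
\end{equation}

For the small blocks we work in a component of $\mu$. Since the drift vanishes
and $p$ divides $n$, every full block has $\E X_i=0$. By \eqref{M},
\[
|\xi_i|\le T,\qquad \E|\xi_i|^2\le CR^2=CT^2/h,\qquad |\E\xi_i|\le CT/h^2 .
\]
Consider at most $h$ independent variables with these bounds. Doob's inequality
for the exponential of each centred coordinate sum, at parameter $\pm1/T$,
shows that their partial sums ever exceed $yT$ with probability at most
$Ce^{-cy}$. As $n\to\infty$, the blocks with even index become independent in
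total variation, and so do those with odd index. For large $n$ it follows that
\[
\mu(\Xi>yT)\le Ce^{-cy},\qquad y=1,\dots,h ,
\]
with $c,C$ independent of $h$. These events are interior. By \eqref{compare}
and \eqref{an}, their weight is at most $Ce^{-cy/2}$ for large $n$. Since
$\Xi\le hT$, we obtain $\sum_PW(P)\,\Xi^4\le CT^4$. Together with \eqref{D},
\eqref{Y} and $T^4=h^2V(n)$, this proves \eqref{V}.

Given $\varepsilon>0$, choose $h$ with $C_2\le h^{4\varepsilon}$ and iterate
\eqref{V}. As $V$ is non-decreasing, $V(n)\le C_\varepsilon n^{2+4\varepsilon}$
for all $n$. By \eqref{an} and Markov's inequality, every $G_k$ with $k<2n$
then has weight at least $1/2$ within a distance
$C_\varepsilon n^{1/2+\varepsilon}$ of the origin. Summing over $n\le k<2n$ and
comparing with the volume bound \eqref{sup}, we find
\begin{equation}
\frac n2\le C_\varepsilon\,n^{-2}\,n^{d/2+d\varepsilon},\qquad n=1,2,4,\dots
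\end{equation}
Since $\varepsilon$ is arbitrary, $d\ge6$. This completes the proof of the
theorem.

\section{Conclusions and outlook}
\label{s:conc}

For the ensembles \eqref{Z} of finite range, the fraction of zeros within a
distance $t$ of the outer edge can be $O(t^{3/2})$ only in six or more
dimensions. The square-root law of random matrix theory therefore fails in four
dimensions, however large the fixed band width or number of orbitals may be. In
the infinitely coupled $U(1)$ theory with $d=3,4,5$, the zeros and the
eigenvalues behave differently at their outer edges. The correspondence of
\cite{JLOS} does not extend to this part of the spectrum.

The theorem gives no rate of divergence in \eqref{main}. It yields $\sigma<1/2$
for a pure power law, but it does not exclude a square root multiplied by an
unbounded, slowly varying factor. An improvement by a power would require a
version of section \ref{s:comp} in which $a_n$ may grow. The case $d=6$, where
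logarithmic corrections are expected, is not covered. There the convergence of
$\sum_j2^j\|\Phi_j\|_2^2$ would give a contradiction if the diffusive bound
could be sharpened to $V(n)\le Cn^2$.

The question in \cite{JLOS} concerns the inner edge, which borders the gap of
the chirally symmetric phase. That edge is expected to belong to the same
universality class as the outer one. Our proof does not reach it, because the
positive expansion \eqref{cluster} converges only beyond the largest zero.
Non-abelian gauge groups and finite coupling would likewise need a substitute
for the positive path expansion \eqref{paths}.

\end{document}
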